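# Insurance Contract for Renewable Energy Planning with Unknown User Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reliability insurance compensates electricity users for lost load and can guide a utility's renewable investment. The contract of Zhao, Wang, Huang and Lin needs the aggregate demand of every user type as an input. It reaches the optimum for proportional rationing only within a window of electricity prices. We design a contract that needs only a range for the values of lost load. It serves users by priority, permits bill credits, and leaves uninsured users with their no-insurance service. We assume that renewable output has a positive Lipschitz density, that the optimal capacity exceeds peak demand, and that each user's share of hourly demand is at most a sufficiently small $\varepsilon$. The price may be any value, up to the lowest value of lost load, at which the utility can earn its regulated profit without insurance.

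Under these conditions, truthful purchase is a dominant strategy, the utility earns at least its regulated profit, and no user is worse off than without insurance. The social cost and the users' total cost are within $O(\varepsilon^2)$ of the optimum over all allocation rules, at every profile of values. The social cost is exactly optimal unless users are nearly identical and the no-insurance capacity is nearly optimal. We prove a matching $\Omega(\varepsilon^2)$ lower bound for users of equal size, when there are at least two periods and the no-insurance capacity lies between the extreme optimal capacities.

## I. Introduction

### A. Background and motivation

A utility that relies on renewable energy will sometimes fail to meet demand. How much capacity it should build depends on the users' values of lost load (VOLL), which only the users know. Insurance can reveal these values, because each user chooses the rate at which he will be compensated.

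Zhao *et al.* [1] formulated the joint design of such insurance and of renewable capacity. Their Theorem 1 gives sufficient conditions for a contract to be valid, that is, individually rational and incentive compatible. Their Propositions 1–3 optimize over these conditions and compare the result with two benchmarks.

Four limitations remain. First, the types must be ordered, and the utility must already know the aggregate demand of each type. Every user is indifferent among all contract items, so his choice need not reveal anything. Second, the optimal capacity is obtained only at intermediate prices. Third, that optimum presumes proportional rationing, which curtails critical and flexible loads alike. Fourth, some users may pay more than they would if insurance did not exist. This leads to our question:

- How close to the social optimum can a valid contract come, if the utility does not know the users' types, must earn its regulated profit, and may not harm any user?

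### B. Related works

Priority service and priority insurance go back to Chao and Wilson [2]. They showed that priority service with suitable refunds is Pareto superior to random rationing. Chao *et al.* [3] applied priority pricing to renewable supply. This theory treats users as price takers, so no single report moves the capacity or the prices. Billimoria *et al.* [4] combined insurance, priority curtailment and investment, taking the declared compensation values as given. Dahlin and Jain [5] gave a Vickrey–Clarke–Groves auction for a given random supply.

With finitely many strategic agents, efficiency, voluntary participation and budget balance generally conflict [6], and severely so for public goods [7]. For a single good and scalar values, McAfee [8] and Loertscher and Marx [9] obtained deficit-free dominant-strategy mechanisms by giving up a marginal trade. The worst-case loss of this method is of first order in a trader's share. Nearly quadratic rates are known in expectation under a prior [10]. For queues of fixed capacity, Chun and Yengin [11] studied strategy-proof mechanisms with individual welfare guarantees. To our knowledge, no earlier work gives a tight worst-case rate for the joint insurance and capacity problem.

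We use several known ideas: priority rationing [2], Groves payments and affine maximizers [12], [13], rebates computed from the other users' reports [14], [15], and jackknife bias correction [16]. Our lower bound uses the information-rent calculation of [6].

### C. Main results

The following results hold under Assumptions 1 and 2 below, when the largest demand share $\varepsilon$ is sufficiently small.

- *Valid contract for unknown types:* We construct a dominant-strategy contract for arbitrary VOLL vectors in a known range. It meets the profit requirement and harms no user. Its social cost and users' total cost are within $O(\varepsilon^2)$ of optimal (Theorem 1).
- *Benefits:* For any fixed heterogeneous mix of types, the contract attains the social optimum exactly. It has strictly lower social cost and users' total cost than the contract of [1], at every feasible price (Proposition 1).
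- *Tight rate:* With equal users, at least two periods and an intermediate no-insurance capacity, every valid contract that meets the profit requirement loses $\Omega(\varepsilon^2)$ at some profile (Theorem 2).
- *Need for a larger contract class:* We relax three restrictions of [1], concerning the allocation rule, the sign of premiums and the service of uninsured users. Each restriction alone can force a loss that does not vanish with $\varepsilon$ (Proposition 2).

## II. System Model

### A. Users

A utility serves users $i\in\mathcal I=\{1,\dots,I\}$ in periods $t\in\mathcal T=\{1,\dots,T\}$. User $i$ has known demand $D_i^t\ge0$, and $D_a^t=\sum_iD_i^t>0$. Let
$$\alpha_i^t=D_i^t/D_a^t,\qquad \varepsilon=\max_{i,t}\alpha_i^t,\qquad D_{\max}=\max_tD_a^t .$$
His VOLL $V_i\in[\underline V,\overline V]^T$ is private, and he minimizes expected cost. The utility knows nothing about the profile $V=(V_i)_i$ beyond this range. As in [1], delivered energy is billed at a fixed price $p$, with $0<p\le\underline V$.

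### B. Utility

The utility builds capacity $r\ge0$ at cost $c_rr$, where $c_r>0$. It generates $r\Theta^t$ in period $t$, where $\Theta^t\in[0,1]$ is random. An allocation rule delivers $d_i^t\in[0,D_i^t]$ with $\sum_id_i^t\le r\Theta^t$. We write $y_i^t=\mathbb E[d_i^t]$ and call $(r,y)$ an *outcome*. The set of outcomes is convex.

A fraction $x$ of the demand, if served first, receives expected energy
$$H^t(x,r)=\mathbb E\min(xD_a^t,\,r\Theta^t).$$
The utility must earn an expected profit of at least $\xi\ge0$. Without insurance its profit is $f^{\rm No}(r)=p\sum_tH^t(1,r)-c_rr$.

**Assumption 1 (Renewable output).** Each $\Theta^t$ has a density $\varphi^t$ that is positive and Lipschitz on $[0,1]$.

**Assumption 2 (Costs and price).** (i) $\underline V\sum_t\mathbb E[\Theta^t\mathbf 1\{D_{\max}\Theta^t<D_a^t\}]>c_r$. (ii) $f^{\rm No}(r)\ge\xi$ for some $r\ge0$.

Assumption 1 covers the uniform and truncated normal distributions used in [1]. Assumption 2(i) says that building beyond peak demand pays even at the lowest VOLL. Assumption 2(ii) is also needed for feasibility in [1].

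Let $r_0$ be the largest capacity with $f^{\rm No}(r_0)\ge\xi$, so that $f^{\rm No}(r_0)=\xi$. Let $\bar y_i^t=\alpha_i^tH^t(1,r_0)$ be the proportional service at that capacity.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on the *system data* $T,(D_a^t),(\varphi^t),c_r,p,\xi,\underline V,\overline V$. They do not depend on the number of users, their shares or their values.

## III. Insurance Contract Design

### A. Contract items

A purchaser reports a VOLL vector in $[\underline V,\overline V]^T$. A contract maps the reports $V$ measurably to an outcome and to premiums. As in [1], user $i$ is reimbursed $V_i^t-p$ per unit of lost load. We write his total premium as
$$\Pi_i(V)=\sum_t(V_i^t-p)(D_i^t-\bar y_i^t)-g_i(V),\tag{1}$$
so choosing premiums amounts to choosing the functions $g_i$. A negative premium is a bill credit. A user who declines insurance receives the service $\bar y_i$ at price $p$.

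### B. Users' problem

Declining costs $CU_i(0)=\sum_t[p\bar y_i^t+V_i^t(D_i^t-\bar y_i^t)]$. Suppose instead that a user with VOLL $V_i$ reports $V_i'$, and let $V'=(V_i',V_{-i})$. His premium, bill and lost load, net of reimbursement, total
$$CU_i(0)-g_i(V')-\sum_t(V_i^t-V_i'^t)\big(y_i^t(V')-\bar y_i^t\big).$$
Thus $g_i$ is the *saving* of a truthful user.

**Definition 1 (Individual Rationality, IR).** $g_i(V)\ge0$ for all $i$ and $V$.

**Definition 2 (Incentive Compatibility, IC).** For all $i$, $V$ and $V'=(V_i',V_{-i})$,
$$g_i(V)\ge g_i(V')+\sum_t(V_i^t-V_i'^t)\big(y_i^t(V')-\bar y_i^t\big).\tag{2}$$

A contract is *valid* if both conditions hold, including when some other users decline. Truthful purchase is then a dominant strategy. As in [1], we evaluate profit and costs when all users purchase truthfully.

### C. Utility's problem

The social cost of an outcome is $SC=c_rr+\sum_{i,t}V_i^t(D_i^t-y_i^t)$. Lost load is counted at its full value, as in the function minimized in [1, Appendix II]. Let $SC^{\rm No}$ be the social cost of $(r_0,\bar y)$. We call $SC^{\rm No}-SC$ the *gain* of an outcome.

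By (1) and $f^{\rm No}(r_0)=\xi$, the utility's profit and the users' total cost are
$$f^{\rm Ins}=\xi+(SC^{\rm No}-SC)-\sum_ig_i,\qquad TC=SC+f^{\rm Ins}.\tag{3}$$

**Problem-Ins.** Find a valid contract with $f^{\rm Ins}\ge\xi$ and $TC$ as small as possible at every profile.

## IV. Benchmarks

### A. Social-optimum benchmark (SO)

Let $SC^{\rm SO}$ be the minimum social cost over all outcomes. By (3), every feasible contract has $TC\ge SC^{\rm SO}+\xi$.

For $z\in[0,\overline V]$, define
$$e_i^t(z)=\mathbf 1\{V_i^t>z\},\qquad u^t(z)=\sum_i\alpha_i^te_i^t(z).$$
Every outcome satisfies
$$\sum_iV_i^ty_i^t=\int_0^{\overline V}\sum_ie_i^t(z)y_i^t\,dz\le\int_0^{\overline V}H^t(u^t(z),r)\,dz,\tag{4}$$
with equality when users are served in decreasing order of VOLL. The largest gain at capacity $r$ is therefore
$$W(u,r)=\sum_t\int_0^{\overline V}b^t(u^t(z),r)\,dz-c_r(r-r_0),$$
where $b^t(x,r)=H^t(x,r)-xH^t(1,r_0)$.

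Let $r^\dagger(u)$ be the maximizer, which is unique by Lemma 1, and put
$$G(u)=W(u,r^\dagger(u))=SC^{\rm No}-SC^{\rm SO}.$$
We write $\underline r$ and $\overline r$ for the optimal capacities when all VOLLs equal $\underline V$ and $\overline V$, respectively.

### B. No-insurance benchmark (NoIns)

This benchmark is the outcome $(r_0,\bar y)$, as in [1]. We measure its distance from optimality by
$$\lambda(u)=|r^\dagger(u)-r_0|+\sqrt{J(u)},$$
where $J=\sum_tJ^t$ and $J^t(u)=\int_0^{\overline V}(u^t)^2(1-u^t)^2dz$. The heterogeneity $J$ vanishes exactly when, in each period, all demand has the same VOLL. We also write $\Gamma(u)=W(u,r_0)$ and $Q=G-\Gamma$.

## V. Analysis of Insurance Contract

All proofs are in the appendices.

### A. Solution method

The contract uses positive constants $\gamma,K_1,K_2,K_3$, which are fixed in the proofs and depend only on the system data.

*1) Capacity and allocation.* Let
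$$\kappa=K_2\varepsilon^2,\qquad\tilde\Gamma=\Gamma-\gamma J,\qquad\Psi=\max\{G-\kappa,\tilde\Gamma\}.$$

- If $G-\kappa\ge\tilde\Gamma$, build $r^\dagger(u)$ and serve users in decreasing order of their reports.
- Otherwise, build $r_0$ and use *softened priority*. In each period, order the users by decreasing report. The user who occupies the demand fractions $[x,x+\alpha_i^t]$ receives expected energy $\tilde H^t(x+\alpha_i^t)-\tilde H^t(x)$, where $\tilde H^t(x)=H^t(x,r_0)-\gamma x^2(1-x)^2$.

Ties are broken by index.

*2) Leave-one-out savings.* Let $w_i=\frac1T\sum_t\alpha_i^t$, and let $\hat u_i^t=(u^t-\alpha_i^te_i^t)/(1-\alpha_i^t)$ describe the other users' reports. With subscripts $x,r$ denoting partial derivatives and $r^\dagger=r^\dagger(u)$, define
$$G^t(u)=\int_0^{\overline V}\big[b^t(u^t,r^\dagger)+(r_0-r^\dagger)H_r^t(u^t,r^\dagger)\big]dz,$$
$$F_i=\sum_t\big[\alpha_i^tG^t+\gamma(w_i-\alpha_i^t)J^t\big].$$
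The first-order condition for $r^\dagger$ gives $\sum_iF_i=\sum_tG^t=G$. Set
$$g_i^0(V)=G(u)-G(\hat u_i)+F_i(\hat u_i),\qquad R(V)=\sum_ig_i^0(V)-G(u),$$
$$g_i^*(V)=g_i^0(V)-w_i\big[R(\underline V\mathbf 1,V_{-i})+K_1\varepsilon^2\big].\tag{5}$$

*3) Premiums.* Regard $\Psi$ as a function of the reports, and let $m_i(V)=\Psi(V)-\min_{V_i'}\Psi(V_i',V_{-i})$. Charge the premium (1) with
$$g_i=\begin{cases}g_i^*,&\lambda(\hat u_i)\ge K_3\varepsilon,\\ m_i,&\text{otherwise.}\end{cases}\tag{6}$$

If some users decline, the utility maximizes the gain subject to $y_j=\bar y_j$ for those users. It then sets $g_i=m_i$, with this maximum in place of $\Psi$.

**Theorem 1.** *Under Assumptions 1 and 2, there are $\varepsilon_0,C>0$, depending only on the system data, such that the following hold for every population with $\varepsilon\le\varepsilon_0$ and every profile $V$.*

*(a) The contract is valid. Any misreport in a period of positive demand is strictly worse than the truth for some reports of the other users.*

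*(b) $\xi\le f^{\rm Ins}\le\xi+C\varepsilon^2$.*

*(c) $SC\le SC^{\rm SO}+C\varepsilon^2$ and $TC\le SC^{\rm SO}+\xi+C\varepsilon^2$.*

*(d) If $\lambda(u)\ge C\varepsilon$, then $SC=SC^{\rm SO}$.*

In particular, if $r_0\notin[\underline r,\overline r]$, the contract is exactly efficient at all profiles once $\varepsilon$ is small.

The intuition is as follows. Replacing the no-insurance outcome by the optimum frees funds of order $\lambda^2$. The users' influence on the outcome creates information rents of order $\varepsilon\lambda$. The funds cover the rents unless $\lambda=O(\varepsilon)$, and in that case keeping the capacity at $r_0$ costs only $O(\varepsilon^2)$.

### B. Benefits of insurance contract

By IR, each user's cost is at most his cost in the no-insurance benchmark. The corresponding result in [1] concerns only the total. We can also compare the two contracts directly.

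**Proposition 1 (Strict cost reduction).** *Under Assumptions 1 and 2, fix the types and their aggregate demands. Suppose that in some period two types have positive demand and different VOLLs. There is $\Delta>0$ such that, for all sufficiently small $\varepsilon$, our contract attains $SC^{\rm SO}$, and both $SC$ and $TC$ are at least $\Delta$ lower than under any contract with proportional allocation and profit at least $\xi$. This includes the optimal contract of [1].*

### C. Limits of insurance contracts

The exceptional region in Theorem 1(d) cannot be removed in general, and the exponent two is optimal.

**Theorem 2.** *Under Assumptions 1 and 2, let $T\ge2$ and $\underline r<r_0\le\overline r$. There is $c>0$ such that the following holds for all sufficiently large $I$, with $\alpha_i^t=\varepsilon=1/I$. Every valid contract has a profile at which $SC\ge SC^{\rm SO}+c\varepsilon^2$ or $f^{\rm Ins}\le\xi-c\varepsilon^2$.*

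By (3), the same lower bound holds for the excess of $TC$ in Problem-Ins. The next result explains why we enlarged the contract class of [1].

**Proposition 2 (Cost of each restriction).** *Under Assumptions 1 and 2, consider contracts with $f^{\rm Ins}\ge\xi$.*

*(a) Let $\underline r<r_0\le\overline r$. There is $c>0$ such that, for all sufficiently small $\varepsilon$, every valid contract with proportional allocation has $SC\ge SC^{\rm SO}+c$ at some profile.*

*(b) If premiums are nonnegative, then $TC\ge p\sum_tD_a^t$, however small $SC^{\rm SO}+\xi$ is.*

*(c) If IR is instead measured against a proportional share of the capacity actually built, then $r\le r_0$ whenever all users have the same VOLL, however large the optimal capacity is.*

## VI. Numerical Example

Let $T=1$, $D_a=c_r=1$ and $\xi=0$, with $\Theta$ uniform. Half of the demand has VOLL $15$ and half has VOLL $25$. For $r\ge1$, the social cost is $r+10/r$ under proportional allocation and $r+8.75/r$ under priority. For $p\ge 2$, we have $r_0=(p+\sqrt{p^2-2p})/2$. Proposition 1 of [1] and Theorem 1(d) give the following social costs.

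| Price $p$ | No insurance | Contract of [1] | Our contract (small $\varepsilon$) |
|---|---|---|---|
| 2.25 | 8.17 | 8.17 | 5.92 |
| 4.5 | 6.47 | 6.32 | 5.92 |
| 8 | 8.80 | 8.36 | 5.92 |

## VII. Conclusion

Under Assumptions 1 and 2, a utility with small users can plan renewable capacity from insurance choices alone, without harming any user or missing its regulated profit. The worst-case loss is $O(\varepsilon^2)$, and this order is optimal under the conditions of Theorem 2. We have not optimized the constants, and the lower bound does not cover $T=1$. Storage and risk-averse users remain to be studied.

## References

[1] D. Zhao, H. Wang, J. Huang, and X. Lin, "Insurance contract for high renewable energy integration," *IEEE SmartGridComm*, 2022, arXiv:2209.10363.

[2] H. Chao and R. Wilson, "Priority service: Pricing, investment, and market organization," *Amer. Econ. Rev.*, vol. 77, 1987.

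[3] H. Chao, S. Oren, and R. Wilson, "Priority pricing for clean power under uncertainty," *Current Sustainable/Renewable Energy Reports*, 2022.

[4] F. Billimoria, F. Fele, I. Savelli, T. Morstyn, and M. McCulloch, "An insurance mechanism for electricity reliability differentiation under deep decarbonization," *Applied Energy*, vol. 321, 119356, 2022.

[5] N. Dahlin and R. Jain, "A two stage stochastic mechanism for selling random power," arXiv:1809.09873.

[6] R. Myerson and M. Satterthwaite, "Efficient mechanisms for bilateral trading," *J. Econ. Theory*, vol. 29, 1983.

[7] G. Mailath and A. Postlewaite, "Asymmetric information bargaining problems with many agents," *Rev. Econ. Stud.*, vol. 57, 1990.

[8] R. P. McAfee, "A dominant strategy double auction," *J. Econ. Theory*, vol. 56, 1992.

[9] S. Loertscher and L. Marx, "A dominant-strategy asset market mechanism," *Games Econ. Behav.*, vol. 120, 2020.

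[10] T. Gresik and M. Satterthwaite, "The rate at which a simple market converges to efficiency as the number of traders increases," *J. Econ. Theory*, vol. 48, 1989.

[11] Y. Chun and D. Yengin, "Welfare lower bounds and strategy-proofness in the queueing problem," *Games Econ. Behav.*, vol. 102, 2017.

[12] T. Groves, "Incentives in teams," *Econometrica*, vol. 41, 1973.

[13] K. Roberts, "The characterization of implementable choice rules," in *Aggregation and Revelation of Preferences*, 1979.

[14] M. Bailey, "The demand revealing process: To distribute the surplus," *Public Choice*, vol. 91, 1997.

[15] R. Cavallo, "Optimal decision-making with minimal waste: Strategyproof redistribution of VCG payments," *AAMAS*, 2006.

[16] M. Quenouille, "Notes on bias in estimation," *Biometrika*, vol. 43, 1956.

[17] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

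## Appendix I. Smoothness of the Social Optimum

Let $\Omega=\mathcal T\times[0,\overline V]$. Norms and unmarked integrals are over $\Omega$, and we omit $t$ inside them. Let $\mathcal U$ be the convex set of measurable $u:\Omega\to[0,1]$ that equal $1$ for $z<\underline V$. It contains every $u$ and $\hat u_i$ above. Put $r_{\max}=\overline V\sum_tD_a^t/c_r$, which bounds $r_0$ and every optimal capacity.

Call a functional $F$ on $\mathcal U$ *regular* if its derivative along segments is $F'(u)[d]=\int\nabla F(u)\,d$, where
$$\|\nabla F(u)\|_\infty\le C,\qquad\|\nabla F(u)-\nabla F(u')\|_\infty\le C\|u-u'\|_\infty .$$

**Lemma 1.** *On $\mathcal U$, the following hold.*

*(i) $r^\dagger$ is unique, and $D_{\max}<\underline r\le r^\dagger\le\overline r$.*

*(ii) $r^\dagger,G,G^t,J^t$ are regular. Moreover, $|G''(u)[d,d']|\le C\|d\|_\infty\|d'\|_1$ and $|(G''(u)-G''(u'))[d,d]|\le C\|u-u'\|_\infty\|d\|_\infty^2$.*

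*(iii) $\lambda$ is Lipschitz for $\|\cdot\|_\infty$, and $c\lambda^2\le Q+J\le C\lambda^2$.*

*Proof.* The function $H$ is jointly concave. Write $H(x,r)=rh(\zeta)$, where $\zeta=xD_a/r$ and $h(\zeta)=\mathbb E\min(\zeta,\Theta)$. On $[0,1]\times[D_{\max},r_{\max}]$ we have $\zeta\le1$, $H_r=\mathbb E[\Theta\mathbf 1\{\Theta<\zeta\}]$, and
$$H_{xx}=-\frac{D_a^2\varphi(\zeta)}r,\qquad H_{xr}=\frac{D_a\zeta\varphi(\zeta)}r,\qquad H_{rr}=-\frac{\zeta^2\varphi(\zeta)}r.$$
These are bounded and Lipschitz, and $H_{xx}\le-c$. Since $u=1$ for $z<\underline V$,
$$-C\le W_{rr}(u,r)\le-c\qquad(D_{\max}\le r\le r_{\max}).\tag{7}$$
Also $W_r=\int H_r-c_r$ is nondecreasing in $u$, and it is positive at $D_{\max}$ by Assumption 2(i). This proves (i).

Let $\tau(u)=-W_{rr}(u,r^\dagger)$. The implicit function theorem along segments gives
$$\nabla r^\dagger=H_{xr}/\tau,\qquad\nabla G=b_x,$$
$$G''[d,d']=\int H_{xx}\,dd'+\frac1\tau\int H_{xr}d\int H_{xr}d',$$
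all evaluated at $(u,r^\dagger(u))$. Hence $r^\dagger$ is Lipschitz for $\|\cdot\|_1$, and the claims about $r^\dagger$ and $G$ follow. The functionals $G^t$ and $J^t$ integrate functions of $(u^t(z),r^\dagger(u))$ with Lipschitz gradients, so they are regular too.

The Lipschitz property in (iii) follows from $\sqrt J=\|u(1-u)\|_2$. If $r_0\ge D_{\max}$, then (7) shows that $Q$ is comparable to $(r^\dagger-r_0)^2$. If $r_0<D_{\max}$, both quantities lie between positive constants, because $Q\ge W(u,r^\dagger)-W(u,D_{\max})\ge c(\underline r-D_{\max})^2$. ∎

## Appendix II. Leave-One-Out Savings

**Lemma 2.** *For every sufficiently small fixed $\gamma>0$, there is $K_1$ such that, for small $\varepsilon$ and all $V$,*
$$G(u)-2K_1\varepsilon^2\le\sum_ig_i^*\le G(u),\tag{8}$$
$$g_i^*\ge w_i\big(c\lambda(u)^2-C\varepsilon^2\big).\tag{9}$$

We use $\sum_iw_i=1$, $w_i\le\varepsilon$ and $\alpha_i^t\le Tw_i$ throughout the proof.

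### A. A lower bound on $g_i^0$

Fix $i$ and $t$. Write $x=\hat u_i^t(z)$, $e=e_i^t(z)$, $\alpha=\alpha_i^t$, $r=r^\dagger(\hat u_i)$ and $\delta=|r-r_0|$. Define
$$P(z)=b(x,r)+(e-x)b_x(x,r)+(r_0-r)b_r(x,r).$$
Since $e\in\{0,1\}$, we have $b(e,r_0)=0$. So $P$ is the gap at $(e,r_0)$ between the concave function $b$ and its tangent plane at $(x,r)$, and $P\ge0$. We claim that, for some constant $c_0>0$,
$$\int P\,dz\ge2c_0\Big(\int(e-x)^2dz+\delta^2\Big).\tag{10}$$

Suppose $r_0\ge D_{\max}$. With $\zeta=xD_a/r$ and $\zeta_0=eD_a/r_0$, both in $[0,1]$,
$$P=r_0\big[h(\zeta)+h'(\zeta)(\zeta_0-\zeta)-h(\zeta_0)\big]\ge c\,(e/r_0-x/r)^2 .$$
Hence $(e-x)^2\le C(P+\delta^2)$. For $z<\underline V$ we have $e=x=1$, and therefore $P\ge c\delta^2$. These two bounds give (10).

Suppose $r_0<D_{\max}$. For $z<\underline V$, the gap is nonincreasing in $r_0\le r$, so it is at least its value at $D_{\max}$. That value is at least $c(\underline r-D_{\max})^2$. The bracket in (10) is bounded, so (10) holds again.

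Now $u^t=x+\alpha(e-x)$. For small $\varepsilon$, Taylor's theorem and (10) give
$$\int[b(u^t,r)-b(x,r)]dz+\alpha G^t(\hat u_i)\ge\alpha\int P\,dz-C\alpha^2\int(e-x)^2dz\ge c_0\alpha\big(J^t(\hat u_i)+\delta^2\big),$$
where we used $(e-x)^2\ge x^2(1-x)^2$. Sum over $t$ and use $G(u)\ge W(u,r)$. For $\gamma\le c_0$, this yields
$$g_i^0\ge\gamma w_i\big(J(\hat u_i)+\delta^2\big)\ge\tfrac\gamma2w_i\lambda(\hat u_i)^2.\tag{11}$$

### B. The residual $R$

Let $\chi_i=u-\hat u_i=\alpha_i(e_i-u)/(1-\alpha_i)$, period by period. Then $\|\chi_i\|_\infty\le Cw_i$. Since $\sum_i\alpha_i(e_i-u)=0$, we have $\sum_i\chi_i=\sum_i\alpha_i\chi_i$.

Because $\sum_iF_i=G$,
$$R=\sum_i[G(u)-G(\hat u_i)]+\sum_i[F_i(\hat u_i)-F_i(u)].$$
The regularity constants of $F_i$ are $O(w_i)$. Expanding at $u$ with Lemma 1(ii), the remainders total $O(\sum_iw_i^3)=O(\varepsilon^2)$. Thus $R=\sum_iR_i+O(\varepsilon^2)$, where
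$$R_i=G'(u)[\alpha_i\chi_i]-\tfrac12G''(u)[\chi_i,\chi_i]-F_i'(u)[\chi_i].$$

By Lemma 1(ii), $|R_i|\le Cw_i^2$, and for fixed $e_i$ the term $R_i$ is $Cw_i^2$-Lipschitz in $u$. A change in user $j$'s report moves $u$ by at most $\varepsilon$ in supremum norm. It therefore changes $R_j$ by $O(\varepsilon^2)$, and the other terms by $O(\varepsilon\sum_iw_i^2)=O(\varepsilon^2)$ in total. So we can choose $K_1$ with
$$|R(V)-R(V_j',V_{-j})|\le K_1\varepsilon^2.\tag{12}$$
Summing (5) and using (12) proves (8).

Lemma 1(ii) also gives $|R_i|\le C\varepsilon\|\chi_i\|_1$. For $\varepsilon\le1/2$,
$$\sum_i\|\chi_i\|_1\le2\int\sum_i\alpha_i|e_i-u|=4\int u(1-u)\le C\lambda(u).$$
Hence $|R|\le C\varepsilon\lambda(u)+C\varepsilon^2$. Combine this with (11), (12) and $\lambda(\hat u_i)^2\ge\frac12\lambda(u)^2-C\varepsilon^2$. We obtain $g_i^*\ge w_i(\frac\gamma4\lambda^2-C\varepsilon\lambda-C\varepsilon^2)$, which implies (9). ∎

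## Appendix III. Proof of Theorem 1

Fix $\gamma$ as in Lemma 2. If $r_0\ge D_{\max}$, take it small enough that $(\tilde H^t)''\le-c$ for all $t$. Let $L$ be a Lipschitz constant of $\lambda$. By Lemma 1(iii), there are $c_1,C_1>0$ with
$$c_1\lambda^2\le\Lambda\le C_1\lambda^2,\qquad\text{where }\Lambda=G-\tilde\Gamma=Q+\gamma J.$$
By (9), there is $K_0$ such that $g_i^*\ge0$ whenever $\lambda(u)\ge K_0\varepsilon$. Set $K_2=C_1(K_0+L)^2$ and $K_3=L+\sqrt{K_2/c_1}$.

Call user $i$ *rebated* if $\lambda(\hat u_i)\ge K_3\varepsilon$. This does not depend on his own report. The choice of constants gives two facts.

- **(F1)** If $\Lambda(u)\ge\kappa$, then $g_i^*(V_i',V_{-i})\ge0$ for every $i$ and $V_i'$.
- **(F2)** If $i$ is rebated, then $\Lambda\ge\kappa$ whatever he reports.

The contract implements the social optimum whenever $\Lambda\ge\kappa$, which proves (d). If $r_0<D_{\max}$, then $\lambda\ge\underline r-D_{\max}$, so for small $\varepsilon$ every user is always rebated. We may therefore assume $r_0\ge D_{\max}$ whenever some user is not rebated.

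### A. Feasibility of softened priority

We use the following consequence of Edmonds' theorem [17]. Let $\Phi$ be concave with $\Phi(0)=0$, and write $\alpha(S)=\sum_{i\in S}\alpha_i$. The vectors satisfying $\sum_{i\in S}y_i\le\Phi(\alpha(S))$ for all $S$, with equality for $S=\mathcal I$, form the convex hull of the vectors of increments of $\Phi$ along orders of the users.

Apply this first to $\tilde H^t$. The softened allocation satisfies
$$\sum_{i\in S}y_i^t\le\tilde H^t(\alpha^t(S))\le H^t(\alpha^t(S),r_0),\tag{13}$$
with equality throughout for $S=\mathcal I$. Applying it next to $H^t(\cdot,r_0)$ shows that a lottery over priority orders delivers $y^t$.

By (13) and the identity in (4), this outcome has gain at most $\tilde\Gamma$ at every profile. Equality holds at the reported profile.

### B. Validity

Let $V'=(V_i',V_{-i})$. The outcome chosen at $V'$ attains $G$ or $\tilde\Gamma$ there, according to the branch. Its gain at $V$ is at most the same functional evaluated at $V$. Therefore
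$$\Psi(V)\ge\Psi(V')+\sum_t(V_i^t-V_i'^t)\big(y_i^t(V')-\bar y_i^t\big).\tag{14}$$
The difference $g_i-\Psi$ does not depend on $V_i$. This is immediate for $m_i$, and for a rebated user it follows from (5) and (F2). Thus (14) gives IC. IR follows from $m_i\ge0$, (F1) and (F2). The same argument applies to the rule used when some users decline.

Since $g_i-\Psi$ is independent of $V_i$ and $g_i$ is nonnegative, we also have
$$g_i\ge m_i.\tag{15}$$

For strictness, suppose $V_i'^t\ne V_i^t$ and $D_i^t>0$. Let all other users report $(V_i+V_i')/2$. If $i$ also reports this midpoint, every order is decreasing, so the supporting inequality (14) holds there for every order. Placing $i$ first or last in period $t$ gives different values of $y_i^t$, by strict concavity. Hence $\Psi$, which is convex on the segment from $V_i'$ to $V_i$, has a kink at the midpoint. So (14) is strict between the endpoints. This proves (a).

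### C. The profit requirement

By (3), we must show that $\sum_ig_i$ is at most the realized gain.

Suppose $\Lambda\ge\kappa$. The gain is $G$. Since $g_i^*-G$ is independent of $V_i$, (F1) gives
$$m_i\le G-\min_{V_i'}G\le g_i^*.$$
So $\sum_ig_i\le\sum_ig_i^*\le G$ by (8).

Suppose $\Lambda<\kappa$. No user is rebated, the gain is $\tilde\Gamma$, and $m_i\le\tilde\Gamma-\min_{V_i'}\tilde\Gamma$. Write $\tilde\Gamma=\int\tilde B(u)$, where $\tilde B(x)=\tilde H(x)-x\tilde H(1)$. This function is strictly concave, vanishes at $0$ and $1$, and has an interior maximizer $x^*$.

At a point of $\Omega$, a change in $V_i$ either leaves $u$ fixed or flips $e_i$. It therefore suffices to prove, pointwise with $x=u$, that
$$\sum_{i:e_i=1}[\tilde B(x)-\tilde B(x-\alpha_i)]_++\sum_{i:e_i=0}[\tilde B(x)-\tilde B(x+\alpha_i)]_+\le\tilde B(x).\tag{16}$$
The left side vanishes for $x\in\{0,1\}$. Otherwise, concavity bounds the terms of the two sums by $\alpha_i\tilde B(x)/x$ and $\alpha_i\tilde B(x)/(1-x)$, respectively. Each sum is thus at most $\tilde B(x)$.

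If $|x-x^*|\ge\varepsilon$, one of the sums vanishes. If $|x-x^*|<\varepsilon$, each term is at most $C\varepsilon\alpha_i$, because $\tilde B'(x^*)=0$. The left side is then at most $C\varepsilon$, which is below $\tilde B(x)$ for small $\varepsilon$. This proves (16), and hence $f^{\rm Ins}\ge\xi$.

### D. The users' total cost

We show that
$$\sum_ig_i\ge G-C\varepsilon^2.\tag{17}$$
If all users are rebated, this is (8). Otherwise $\lambda(u)\le(K_3+L)\varepsilon$, so $J$ and $Q$ are $O(\varepsilon^2)$.

Let $\mu^t=\inf\{z:u^t(z)\le\frac12\}\in[\underline V,\overline V]$, and put $\nu=\min(u,1-u)$. Let $u^{(i)}$ result from replacing $V_i$ by $\mu$, and let $\Delta_i=u-u^{(i)}$. Where $u\le\frac12$ we have $\Delta_i=\alpha_ie_i$. Elsewhere $\Delta_i=-\alpha_i(1-e_i)$. So $u^{(i)}$ lies between $u$ and the nearer endpoint of $[0,1]$, and
$$\sum_i|\Delta_i|=\nu,\qquad\int\nu^2\le4J=O(\varepsilon^2),\qquad\int\nu=O(\varepsilon).$$

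We need three estimates. First, expanding $b(\cdot,r_0)$ at the nearer endpoint, where it vanishes, gives
$$\sum_i[\Gamma(u)-\Gamma(u^{(i)})]=\Gamma(u)+O\Big(\int\nu^2\Big).$$
Second, the derivative of $x^2(1-x)^2$ is $O(\nu)$ between $u$ and that endpoint, so $\sum_i|J(u)-J(u^{(i)})|\le C\int\nu^2$.

Third, $\nabla Q=H_x(\cdot,r^\dagger)-H_x(\cdot,r_0)$ is $O(\varepsilon)$ on the segment from $u$ to $u^{(i)}$, because $\lambda=O(\varepsilon)$ there. So $\sum_i|Q(u)-Q(u^{(i)})|\le C\varepsilon\int\nu$.

Since $\Psi=\Gamma+\max\{Q-\kappa,-\gamma J\}$, these estimates and (15) give
$$\sum_ig_i\ge\sum_i[\Psi(u)-\Psi(u^{(i)})]\ge\Gamma-O(\varepsilon^2)=G-O(\varepsilon^2).$$
This proves (17). By (3),
$$SC+f^{\rm Ins}=TC=SC^{\rm No}+\xi-\sum_ig_i\le SC^{\rm SO}+\xi+C\varepsilon^2.$$
As $SC\ge SC^{\rm SO}$ and $f^{\rm Ins}\ge\xi$, both (b) and (c) follow. ∎

## Appendix IV. Proof of Theorem 2

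Suppose a valid contract has $SC\le SC^{\rm SO}+\eta$ and $f^{\rm Ins}\ge\xi-\eta$ at every profile. By (3),
$$\sum_ig_i\le G+\eta.\tag{18}$$
We show that $\eta\ge c\varepsilon^2$. All requirements are linear in $(r,y,g)$. After averaging over permutations of the users, we may assume that the contract is symmetric.

### A. A family of profiles

Since $\underline r<r_0\le\overline r$, there is $V_0\in(\underline V,\overline V]$ such that $r_0$ is optimal when all VOLLs equal $V_0$. Put $A=V_0-\underline V$. Take two disjoint groups of $M=\lfloor I/2\rfloor$ users. A user $i$ in group $t\in\{1,2\}$ has VOLL $V_0-Aa_i$ in period $t$, where $a_i\in[0,1]$. All other VOLLs equal $V_0$.

For such a user let $\vartheta_i=A(\bar y_i^t-y_i^t)$. By IC, $g_i$ is convex in $a_i$ with subgradient $\vartheta_i$. By IR, for any $s_0\le a_i$,
$$g_i(a)\ge\int_{s_0}^{a_i}\vartheta_i(s,a_{-i})\,ds.\tag{19}$$
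The outcome chosen at $a$ has gain at least $G(a)-\eta$ at $a$, and at most $G(a')$ at any $a'$. Hence
$$\sum_i\vartheta_i(a)(a_i-a_i')\ge G(a)-G(a')-\eta.\tag{20}$$

Let $N_t(s)$ count the users of group $t$ with $a_i\ge s$. Let $S_t=\int_0^1N_t\,ds$, which is the sum of the $a_i$ in that group. Put $N=N_1+N_2$, $S=S_1+S_2$ and $\beta_t=Ab^t(1-\varepsilon,r_0)=O(\varepsilon)$.

The sequence $n\mapsto b^t(1-n\varepsilon,r_0)$ starts at zero and has second differences in $[-C\varepsilon^2,0]$. Therefore
$$\Gamma(a)=\sum_{t=1}^2(\beta_tS_t-E_t),\qquad0\le E_t\le C\varepsilon^2\int_0^1N_t(N_t-1)\,ds,\tag{21}$$
where $E_t$ depends only on group $t$.

Let $\tau_0=-V_0\sum_{t\in\mathcal T}H^t_{rr}(1,r_0)$ and $k_t=AH_{xr}^t(1,r_0)/\sqrt{\tau_0}>0$. Expanding at the constant profile gives
$$W_r(u,r_0)=-\varepsilon\sqrt{\tau_0}\,(k_1S_1+k_2S_2)+O\Big(\varepsilon^2\int_0^1N^2ds\Big).$$
Both $W_r(u,r_0)$ and $r^\dagger-r_0$ are $O(\varepsilon S)$. Between $r_0$ and $r^\dagger$ we have $W_{rr}=-\tau_0+O(\varepsilon S)$. With (7), this gives $Q=W_r(u,r_0)^2/(2\tau_0)+O(\varepsilon^3S^3)$. By Hölder's inequality,
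$$Q(a)=\frac{\varepsilon^2}2(k_1S_1+k_2S_2)^2+O\Big(\varepsilon^3\int_0^1N^3ds\Big).\tag{22}$$

### B. A distribution on the family

Let $\rho\in(0,1]$ be chosen later. The constants below do not depend on it. Put $s_0=(1+M/\rho)^{-4}=O(\varepsilon^4)$, and let $Z$ have the law on $[s_0,1]$ with
$$\Pr(Z>s)=\frac\rho M(s^{-1/4}-1),\qquad\text{density }q(s)=\frac{\rho}{4M}s^{-5/4}.$$
In each group, one *leader* has $a_i=1$. The other members, the *followers*, draw independent copies of $Z$. The followers prevent the contract from cheaply singling out a leader who reports a small $a_i$.

Among at most $M$ copies of $Z$, the number that are at least $s$ is binomial with mean at most $\rho s^{-1/4}$. Integrating its first three moments gives
$$\mathbb E\int_0^1N^3ds\le C,\qquad\mathbb EE_t\le C\rho\varepsilon^2,\qquad\mathbb E\big[(S_t-1)+(S_t-1)^2\big]\le C\rho.$$
Consequently,
$$\mathbb EG\le\sum_{t=1}^2\beta_t\mathbb ES_t+\frac{\varepsilon^2}2(k_1+k_2)^2+C(\rho\varepsilon^2+\varepsilon^3).\tag{23}$$

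### C. Savings of the followers

Let $\psi(s)=s-s^{5/4}$, so that $\Pr(Z>s)/q(s)=4\psi(s)$. By (19) and Fubini's theorem, each follower satisfies
$$\mathbb Eg_i\ge4\mathbb E[\vartheta_i\psi(a_i)],\qquad 4\mathbb E\psi(a_i)=\mathbb Ea_i-s_0.$$
Apply (20) with $a_i'=a_i-\psi(a_i)$ for all followers. This change does not increase $N$ or the square in (22). Hence
$$\sum_{\text{followers}}\mathbb Eg_i\ge\sum_{t=1}^2\beta_t(\mathbb ES_t-1)-C(\eta+\rho\varepsilon^2+\varepsilon^3).\tag{24}$$

### D. Savings of the leaders

Let $\bar\vartheta(s)$ be the expectation of $\vartheta_i$ for the leader of group 1 when he reports $s$. Let $\mathbb E'$ denote expectation when he too draws a copy of $Z$. By symmetry,
$$\mathbb E'\sum_{i\in\text{group }1}\vartheta_ia_i^{5/4}=\frac\rho4\int_{s_0}^1\bar\vartheta(s)\,ds.\tag{25}$$
Under this law $N_1(s)$ is binomial, so $\mathbb E'E_1\le C\rho^2\varepsilon^2$. Also $\mathbb E'\int_0^1N^3ds\le C$.

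Set $\theta=2k_1k_2/(k_1^2+k_2^2)\in(0,1]$. Take $a_i'=a_i-\theta a_i^{5/4}$ in group 1, and leave group 2 unchanged. The term $E_2$ cancels in $G(a)-G(a')$. In group 1 we have $\sum_ja_j^{5/4}\le S_1$ and $a_i\le S_1$, while $S_2\ge1$. So (21) and (22) give
$$G(a)-G(a')\ge\theta\sum_{i\in\text{group }1}a_i^{5/4}\Big[\beta_1+\varepsilon^2k_1\big((1-\tfrac\theta2)k_1a_i+k_2\big)\Big]-E_1(a)-C\varepsilon^3\int_0^1N^3ds.$$
Insert this in (20), take $\mathbb E'$, use (25), and divide by $\theta\rho/4$. By (19), the leader's expected saving under the original law is at least
$$\beta_1+\varepsilon^2\Big[\frac{k_1^2}2\Big(1-\frac\theta2\Big)+k_1k_2\Big]-C\Big(\rho\varepsilon^2+\frac{\eta+\varepsilon^3}\rho\Big).\tag{26}$$
The same holds for the leader of group 2, with the indices exchanged.

Add the two bounds (26) to (24), and subtract (23). Any remaining user has $g_i\ge0$. By (18) and the choice of $\theta$,
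$$\eta\ge\frac{k_1k_2}2\varepsilon^2-C\rho\varepsilon^2-C\frac{\eta+\varepsilon^3}\rho .$$
Fix $\rho$ with $C\rho\le k_1k_2/4$. For small $\varepsilon$, this gives $\eta\ge c\varepsilon^2$. ∎

## Appendix V. Proofs of Propositions 1 and 2

### A. Proposition 1

The function $u$ depends only on the types and their aggregate demands, and $J(u)>0$. So Theorem 1(d) applies for small $\varepsilon$.

The gain under proportional allocation is obtained from $W(u,r)$ by replacing $H(u,r)$ with $uH(1,r)$. By concavity it is at most $W(u,r)$, and hence below $G(u)$ when $r\ne r^\dagger$. At $r=r^\dagger$ it is also below $G(u)$, by strict concavity and $J(u)>0$. Its maximum over $r$ is attained, so it equals $G(u)-2\Delta$ for some $\Delta>0$.

Every proportional contract with profit at least $\xi$ therefore has $SC\ge SC^{\rm SO}+2\Delta$ and $TC\ge SC^{\rm SO}+\xi+2\Delta$. Theorem 1(c) completes the proof. ∎

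### B. Proposition 2

(a) Let $X(r)=\sum_tH^t(1,r)$. If the claim fails, there is a sequence of populations and contracts along which both $\varepsilon$ and the largest excess social cost tend to zero.

Let $r_i$ be the capacity when user $i$ reports $\overline V$ in every period and all others report $\underline V$. The social cost of any outcome at this profile is within $O(\varepsilon)$ of its social cost when all values are $\underline V$. The concave function $\underline VX(r)-c_rr$ has the unique maximizer $\underline r$. Hence $r_i\to\underline r$ uniformly in $i$.

At the profile where all values are $\underline V$, IC and IR give
$$\sum_ig_i\ge(\overline V-\underline V)\sum_{i,t}\alpha_i^t\big[H^t(1,r_0)-H^t(1,r_i)\big].$$
The right side tends to $(\overline V-\underline V)[X(r_0)-X(\underline r)]$. At the same profile, $G=c_r(r_0-\underline r)-\underline V[X(r_0)-X(\underline r)]$. Thus
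$$\liminf\Big(\sum_ig_i-G\Big)\ge\overline V[X(r_0)-X(\underline r)]-c_r(r_0-\underline r)>0,$$
because $\overline VX(r)-c_rr$ increases strictly up to $\overline r\ge r_0$. This contradicts $f^{\rm Ins}\ge\xi$.

(b) A truthful user's cost is $\Pi_i+p\sum_tD_i^t$. Sum over $i$.

(c) Let $V^t$ be the common VOLL. Summing the modified IR constraints gives
$$TC\le\sum_t\big[pH^t(1,r)+V^t(D_a^t-H^t(1,r))\big].$$
Every allocation has $SC\ge c_rr+\sum_tV^t(D_a^t-H^t(1,r))$. So $\xi\le f^{\rm Ins}=TC-SC\le f^{\rm No}(r)$, which forces $r\le r_0$. ∎
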